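\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Generic Existence of Feedback Nash Equilibria for Linear-Quadratic Multi-agent Systems with Multiplicative Input Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper studies infinite-horizon linear-quadratic games in which the input of every agent carries an independent multiplicative noise. The number of agents, the state dimension and the coupling are arbitrary. The weights are positive semidefinite, and each agent's weight on its own control is positive definite. We prove that a stabilizing linear feedback Nash equilibrium exists for all but finitely many discount rates above the mean-square growth rate of the uncontrolled system. For each rate in this range, under an observability condition, one exists for all but finitely many noise levels. For unstable systems without state-dependent noise, and discount rates outside an explicit finite set, joint stabilizability implies that the number of equilibria is finite and odd for generic positive definite state weights. An example shows that exceptional parameters do occur, and that without noise existence can fail on an interval of discount rates. The results apply to integrator agents on arbitrary directed networks.

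\section{Introduction}

Mean field games \cite{HCM07,LL07} produce approximate Nash equilibria for many weakly coupled agents. Wang, Ni and Zhang \cite{WNZ19} applied this method to infinite-horizon linear-quadratic (LQ) games with control-dependent noise. For the integrators $dx_i=u_i(dt+dW_i)$ they found that the noise can help: it makes the limiting cost coercive even for some negative control weights. Their strategies form an $\varepsilon$-Nash equilibrium, where $\varepsilon$ is small only for a large population. This leaves open whether the finite game has an exact feedback equilibrium, in particular when the agents are few, different and strongly coupled.

Since Starr and Ho \cite{SH69}, linear feedback equilibria have been described by coupled Riccati equations, and the difficulty is to solve them. In the deterministic case, Papavassilopoulos, Medanic and Cruz \cite{PMC79} used Brouwer's theorem to give sufficient conditions, mainly that the system is stable enough relative to the size of the weights. Scalar games are treated in \cite{E05}. For stochastic games with control-dependent noise, Riccati characterizations are given in \cite{SY19,LSY21,G26}, and policy iteration is developed in \cite{H26a,H26b}. Huang and Yang \cite{HY21} characterize solvability on a finite horizon for large symmetric populations. Finite-horizon network games with additive noise are solved in \cite{LS22,HLZ24} under vertex transitivity or a smallness condition. We know of no published existence theorem for stationary feedback equilibria that allows any number of agents, any dimension and arbitrary nonnegative weights.

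We show that the input noise of \cite[Section 4.1]{WNZ19}, however weak, leads to such a theorem. The game is formulated in Section 2 and analyzed in Section 3. Equilibrium gains can tend to infinity as a parameter varies, so the compactness needed for a fixed-point argument is missing. We work instead with the spectrum of the closed-loop second-moment operator. The noise keeps this spectrum bounded, and the Nash conditions keep it away from the stability boundary. An algebraic curve of equilibria therefore remains stabilizing after it passes through a pole. Section 4 treats integrator networks, Section 5 gives the example, and Section 6 concludes the paper.

The main contributions, all under the sign and noise conditions A1) below, are as follows.
(i) An exact equilibrium exists for all but finitely many discount rates above the uncontrolled growth rate. At each such rate, under an observability condition, one exists for every sufficiently small positive noise level (Theorem \ref{stable}).
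(ii) Without state-dependent noise, and apart from finitely many explicit discount rates, joint stabilizability gives an odd number of equilibria for generic positive definite state weights (Theorem \ref{general}). No single agent has to be able to stabilize the system.
(iii) In both settings, all equilibria have a stability margin that does not depend on the weights or the input matrices (Theorem \ref{margin}).

Parity arguments along paths are classical for finite games \cite{LH64,W71}, and Harsanyi \cite{H73} used algebraic curves for this purpose. It is also classical that control-dependent noise limits what feedback can achieve \cite{WW76}. The new steps are the uniform margin and the continuation through infinite gains.

We use the following notation. $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_P^2=x^TPx$. Symmetric matrices are identified with quadratic forms and ordered accordingly. The spectral abscissa of an operator is the largest real part of its eigenvalues. The letter $c$ denotes a positive constant that may change from line to line.

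\section{Problem Formulation}

Consider $N$ agents acting on a state $x\in\mathbb R^n$:
\begin{equation}\label{sys}
dx=Ax\,dt+\sum_{j=1}^NB_ju_j\,(dt+\sigma_j\,dW_j)+\sum_{k=N+1}^MC_kx\,dW_k,\qquad x(0)=x_0 .
\end{equation}
Here $W_1,\dots,W_M$ are independent scalar Brownian motions and the coefficients are constant. The case $M=N$ means that there is no state-dependent noise. The cost of agent $i$ is
\begin{equation}\label{cost}
J_i=\mathbb E\int_0^\infty e^{-\rho t}\Big\{\|x\|_{Q_i}^2+\sum_{j=1}^N\|u_j\|^2_{R_{ij}}\Big\}dt,\qquad\rho\in\mathbb R .
\end{equation}
For gains $K=(K_1,\dots,K_N)$, put $A_K=A-\sum_jB_jK_j$ and define, on symmetric matrices,
\[
\cL_K(P)=A_K^TP+PA_K+\sum_{j\le N}\sigma_j^2K_j^TB_j^TPB_jK_j+\sum_{k>N}C_k^TPC_k .
\]
Under $u_j=-K_jx$ we have $\mathbb E\|x(t)\|_P^2=x_0^T(e^{t\cL_K}P)x_0$. Let $\mu(K)$ be the spectral abscissa of $\cL_K$. We call $K$ \emph{stabilizing} if $\mu(K)<\rho$, and set
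\[
\rho_0=\mu(0),\qquad\rho_*=\inf_K\mu(K).
\]
Thus $\rho_0$ is the mean-square growth rate of the uncontrolled system, and the agents can jointly stabilize the system exactly when $\rho>\rho_*$.

\begin{definition}
A stabilizing $K$ is an \emph{equilibrium} if, for every $i$ and $x_0$, when the other agents use $u_j=-K_jx$, the control $u_i=-K_ix$ minimizes $J_i$ over the set $\mathcal U_i$ of progressively measurable controls with $\mathbb E\int_0^\infty e^{-\rho t}(\|x\|^2+\|u_i\|^2)dt<\infty$.
\end{definition}

\textbf{Problem (P).} \emph{Find an equilibrium of (\ref{sys})--(\ref{cost}).}

Write $\lambda_j=\sigma_j^{-2}$ and $\Lambda=\sum_j\lambda_j$. Let $\mathcal Z$ be the finite set of numbers
\[
\frac1d\Big(2\sum_{l=1}^d\operatorname{Re}a_l-\sum_{j=1}^Nd_j\lambda_j\Big),
\]
where $1\le d\le n$, the $a_l$ are $d$ of the eigenvalues of $A$ counted with multiplicity, and $d_j\in\{0,\dots,d\}$. We will use the following assumptions.

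\textbf{A1)} $Q_i\ge0$, $R_{ij}\ge0$, $R_{ii}>0$, $\sigma_j>0$, and each $B_j$ has full column rank.

\textbf{A2)} Either $\rho>\rho_0$, or $M=N$ and $\rho\notin\mathcal Z$.

\textbf{A3)} For each $j$, if $Q_je^{tA}B_jv=0$ for all $t\ge0$, then $v=0$.

\begin{remark}
If $Q_i>0$, every control of finite cost belongs to $\mathcal U_i$. Assumption A3) holds when all $Q_i>0$, and it is needed only when the noise level is varied. Agents with separate dynamics $dx_i=A_ix_i\,dt+b_iu_i(dt+\sigma_idW_i)$ are covered by stacking their states.
\end{remark}

\section{Equilibrium Construction and Analysis}

\subsection{The coupled Riccati equations}

Put $E_j=\sigma_j^2B_jK_j$ and $F_j=\sqrt{\lambda_j}(I-E_j)$ for $j\le N$, and $F_k=C_k$ for $k>N$. Completing the square gives
\begin{equation}\label{L}
\cL_K(P)=A^TP+PA+\sum_{k=1}^MF_k^TPF_k-\Lambda P .
\end{equation}
This identity is where the noise enters: the gains no longer appear in the first two terms.

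Given $\Lambda$, formula (\ref{L}) defines an operator $\cL$ on quadratic forms for any tuple $\cT=(A,F_1,\dots,F_M)$ of linear maps of a finite-dimensional real space. Let $\mu(\cT)$ be its spectral abscissa. Since $e^{t\cL}$ preserves the semidefinite cone, the following standard facts hold \cite[Chapter 3]{D04}.

(S1) There is a nonzero $H\ge0$ with $\cL(H)=\mu(\cT)H$.

(S2) $\mu(\cT)<\rho$ if and only if $\cL(Y)<\rho Y$ for some $Y>0$. In this case $(\rho-\cL)^{-1}$ preserves order and positive definiteness.

A subspace is called \emph{invariant} if it is invariant under every member of $\cT$. The next two lemmas are proved in Appendix A. The first assertion of Lemma \ref{ric} is known; see \cite{LSY21,G26}.

\begin{lemma}\label{ric}
Let A1) hold. A stabilizing $K$ is an equilibrium if and only if there are symmetric matrices $P=(P_1,\dots,P_N)$ with
\begin{equation}\label{ARE}
\rho P_i=\cL_K(P_i)+Q_i+\sum_jK_j^TR_{ij}K_j,\qquad(R_{ii}+\sigma_i^2B_i^TP_iB_i)K_i=B_i^TP_i .
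\end{equation}
In this case $P$ and $K$ determine each other, $P_j\ge0$, and
\begin{gather}
P_jE_j=E_j^TP_j,\qquad K_j^TR_{jj}K_j=\lambda_jP_j(E_j-E_j^2),\label{sym}\\
\|E_jx\|_{P_j}\le\|x\|_{P_j},\qquad K_j^TR_{jj}K_j\le\lambda_jP_j .\label{contr}
\end{gather}
\end{lemma}

\begin{lemma}\label{tuple}
For any tuple $\cT$, the following statements hold.

i) If $Y\ge0$ and $\cL(Y)\le\rho Y$, then $\ker Y$ is invariant.

ii) If $U$ is a nonzero proper invariant subspace, then $\mu(\cT)=\max\{\mu(\cT|_U),\mu(\cT/U)\}$, where $\cT/U$ is the tuple induced on the quotient.

iii) If $A+A^T+\sum_kF_k^TF_k\le bI$ on $\mathbb R^n$, then $\|A\|$ and all $\|F_k\|$ are bounded in terms of $n$ and upper bounds for $|b|$ and the spectral radius of $A$.
\end{lemma}

For stabilizing $K$, put $X_K=(\rho-\cL_K)^{-1}I>0$. In an $X_K$-orthonormal basis, part iii) applies with $b=\rho+\Lambda$. Hence \emph{the spectrum of $\cL_K$ is bounded uniformly over all stabilizing $K$}, and the bound is locally uniform in the data. The set of stabilizing gains may itself be unbounded.

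\subsection{A uniform stability margin}

\begin{theorem}\label{margin}
Let $K^\nu$ be equilibria of a sequence of games satisfying A1), with $n,N,M$ fixed. Suppose that $(A^\nu,C_k^\nu,\lambda_j^\nu,\rho^\nu)$ converges to a finite limit $(A,C_k,\lambda_j,\rho)$ satisfying A2), where $\lambda_j=0$ is allowed. The input matrices and weights may vary arbitrarily. Then
\[
\liminf_{\nu\to\infty}\big(\rho^\nu-\mu(K^\nu)\big)>0 .
\]
In particular, under A1) and A2) there is $\delta>0$, independent of $B_j$, $Q_i$ and $R_{ij}$, such that every equilibrium satisfies $\mu(K)\le\rho-\delta$.
\end{theorem}

The value matrices of different agents need not be comparable, so we take a separate limit for each agent. To relate these limits, regard a tuple as a module over the free real algebra on $M+1$ letters. We use the Brauer--Nesbitt theorem in the following form \cite[\S7]{L01}: two tuples of real $n\times n$ matrices for which every word in the letters has the same trace have isomorphic composition factors.

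\emph{Proof of Theorem \ref{margin}.} Suppose that $\mu(K^\nu)\to\rho$ along a subsequence.

\emph{Step 1: a normal form for each agent.} Fix $\nu$ and $j\le N$, and suppress $\nu$. By (\ref{sym}),
\[
F_j^TP_jF_j+K_j^TR_{jj}K_j=\sqrt{\lambda_j}\,P_jF_j .
\]
Suppose first that $P_j>0$. In a $P_j$-orthonormal basis, $E_j$ is symmetric and $E_j-E_j^2\ge0$. Together with (\ref{ARE}), this gives
\begin{equation}\label{nf}
F_j=F_j^T,\qquad0\le F_j\le\sqrt{\lambda_j}\,I,\qquad A+A^T+\sqrt{\lambda_j}\,F_j+\sum_{k\ne j}F_k^TF_k\le(\rho+\Lambda)I .
\end{equation}
In general $U=\ker P_j$ is invariant by Lemma \ref{tuple} i), and the same argument gives (\ref{nf}) on $\mathbb R^n/U$ with the inner product $P_j$. On $U$ we have $K_j=0$, so $F_j=\sqrt{\lambda_j}I$. Thus (\ref{nf}) also holds on $U$ with the inner product $X_K$.

Let $\cT^{\nu,j}$ be the direct sum of the restriction and the quotient, written in these orthonormal bases. It satisfies (\ref{nf}). It has the same traces of words as the original tuple, and its first member has the same characteristic polynomial as $A^\nu$. By Lemma \ref{tuple} ii), $\mu(\cT^{\nu,j})=\mu(K^\nu)$. For the same reason, its uncontrolled operator
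\[
\cL_0(Y)=A^TY+YA+\sum_{k>N}F_k^TYF_k
\]
has spectral abscissa $\rho_0^\nu$.

\emph{Step 2: a common critical factor.} Since $F_j^2\le\sqrt{\lambda_j}F_j$, Lemma \ref{tuple} iii) shows that $\cT^{\nu,j}$ is bounded. Pass to a subsequence along which $\cT^{\nu,j}\to\cT^j$ for every $j$. Each $\cT^j$ satisfies (\ref{nf}) for its own index $j$, with the limiting parameters. By continuity, $\mu(\cT^j)=\rho$, its uncontrolled operator has abscissa $\rho_0$, and its first member has the characteristic polynomial of $A$. All the $\cT^j$ have the same traces of words.

By Lemma \ref{tuple} ii), $\cT^1$ has a composition factor $V$ with $\mu(V)=\rho$. By the Brauer--Nesbitt theorem, for each $j$ there are invariant subspaces $V_1\subset V_2$ of $\cT^j$ with $V\cong V_2/V_1$. Let the columns of $S$ be an orthonormal basis of $V_2\cap V_1^\perp$. The maps induced on $V_2/V_1$ are the compressions $S^TAS$ and $S^TF_kS$. Since
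\[
(S^TF_kS)^T(S^TF_kS)\le S^TF_k^TF_kS,
\]
they satisfy (\ref{nf}). Hence, for every $j$, the space $V$ carries an inner product $H_j$ in which (\ref{nf}) holds for that $j$.

\emph{Step 3: the inner products agree.} From now on all maps act on $V$. By (\ref{nf}),
\begin{equation}\label{super}
\rho H_j-\cL(H_j)\ \ge\ H_jF_j(\sqrt{\lambda_j}I-F_j)\ \ge\ 0 .
\end{equation}
The space $V$ has no nonzero proper invariant subspace. By Lemma \ref{tuple} i), every $Y\ge0$ with $\cL(Y)\le\rho Y$ is therefore zero or positive definite. In particular, (S1) gives $H>0$ with $\cL(H)=\rho H$. Let $c_j>0$ be the largest number with $H_j-c_jH\ge0$. This difference is singular and satisfies $\cL(Y)\le\rho Y$, so it is zero.

Thus $H_j=c_jH$, and both inequalities in (\ref{super}) are equalities. In an $H$-orthonormal basis we obtain $F_j=\sqrt{\lambda_j}(I-\Pi_j)$ for all $j\le N$, where each $\Pi_j$ is an orthogonal projection. (If $\lambda_j=0$, take $\Pi_j=0$.) The equation $\cL(H)=\rho H$ becomes
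\begin{equation}\label{res}
A+A^T+\sum_{k>N}F_k^TF_k=\rho I+\sum_{j\le N}\lambda_j\Pi_j\qquad\text{on }V .
\end{equation}
So $\cL_0(I)\ge\rho I$ on $V$. By (S2) and Lemma \ref{tuple} ii), this implies $\rho\le\rho_0$. If $M=N$, taking the trace of (\ref{res}) also gives $\rho\in\mathcal Z$, with $d=\dim V$ and $d_j=\operatorname{rank}\Pi_j$. This contradicts A2). \hfill$\Box$

\subsection{Continuation through infinite gains}

\begin{proposition}\label{cont}
Let the data of the game be rational functions of $s$ without poles in $\mathcal I=(s_0,\infty)$, and let A1) and A2) hold for every $s\in\mathcal I$. Suppose that there is exactly one equilibrium for every sufficiently large $s$. Then, for all but finitely many $s\in\mathcal I$, the number of equilibria is odd or infinite.
\end{proposition}

\emph{Proof.} We use the dimension theory of semialgebraic sets \cite{BCR98}. By Lemma \ref{ric} and (S2), the set of equilibrium triples $(s,K,P)$ with $s\in\mathcal I$ is semialgebraic. So is the set $\Sigma$ of those $s$ over which it has finitely many points. The part lying over $\Sigma$ has dimension one.

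Take the complex Zariski closure of this part and discard isolated points. The result is an algebraic curve $\mathcal C$ defined over $\mathbb R$. The function $s$ is nonconstant on each irreducible component, since the fibres over $\Sigma$ are finite. After clearing denominators, (\ref{ARE}) is a polynomial system, so it holds at every point of $\mathcal C$ over $\mathcal I$.

Let $\Gamma$ be the set of real points of the nonsingular projective model of $\mathcal C$. It is a compact real analytic one-dimensional manifold without boundary, and $s,K,P$ are real meromorphic functions on it. After finite sets are removed, they map $\Gamma$ bijectively onto the real points of $\mathcal C$. Put $\Gamma_{\mathcal I}=s^{-1}(\mathcal I)$ and
\[
\mathcal S=\{p\in\Gamma_{\mathcal I}:\ K(p),P(p)\text{ are finite and }\mu(K(p))<\rho(s(p))\}.
\]
The set $\mathcal S$ is open, and its points are equilibria.

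Let $p$ belong to the closure $\overline{\mathcal S}$ of $\mathcal S$ in $\Gamma_{\mathcal I}$, and choose $p_\nu\in\mathcal S\setminus\{p\}$ with $p_\nu\to p$. The coefficients of
\[
\chi(z)=\det(z-\cL_K)
\]
are meromorphic on $\Gamma$. They are bounded along $p_\nu$ by the observation after Lemma \ref{tuple}. Hence they are analytic at $p$, even if $K$ has a pole there. By Theorem \ref{margin}, all roots of the monic polynomial $\chi$ at $p$ have real part less than $\rho(s(p))$. By continuity, every point near $p$ that is not a pole of $(K,P)$ belongs to $\mathcal S$.

It follows that $\overline{\mathcal S}$ is open and closed in $\Gamma_{\mathcal I}$, and that $\overline{\mathcal S}\setminus\mathcal S$ is finite. Thus $s:\overline{\mathcal S}\to\mathcal I$ is a proper analytic map from a one-dimensional manifold without boundary, with finitely many critical points. Its number of preimages is locally constant off the critical values and changes by an even number across each of them.

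For all but finitely many $s\in\Sigma$, this number equals the number of equilibria. It equals one for large $s$, so it is odd at every regular value. For $s\notin\Sigma$ there are infinitely many equilibria. \hfill$\Box$

\subsection{Existence of Nash equilibria}

We can now state the main results.

\begin{theorem}\label{stable}
Let A1) hold.

i) With all other data fixed, Problem (P) has an equilibrium for all but finitely many $\rho>\rho_0$.

ii) Let A3) hold, fix $\rho>\rho_0$, and replace every $\sigma_j$ by $s\sigma_j$. Then Problem (P) has an equilibrium for all but finitely many $s>0$, and in particular for all sufficiently small $s>0$.
\end{theorem}

The next theorem allows unstable systems. Its condition $\rho>\rho_*$ is necessary for an equilibrium to exist.

\begin{theorem}\label{general}
Let A1) and A2) hold, and let $\rho>\rho_*$.

i) The game with state weights $Q_i+\epsilon I$ has an equilibrium for all but finitely many $\epsilon>0$.

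ii) With all other data fixed, the number of equilibria is finite and odd for every positive definite tuple $(Q_1,\dots,Q_N)$ outside the zero set of a nonzero polynomial.

iii) If all $Q_i>0$, then for every $\varepsilon>0$ there is a stabilizing $K$ such that
\[
J_i(K)\le(1+\varepsilon)\inf_{u_i\in\mathcal U_i}J_i(u_i,K_{-i})\qquad\text{for all }i\text{ and }x_0 .
\]
\end{theorem}

Both proofs need a starting point for the continuation. It is supplied by the following lemma, proved in Appendix B.

\begin{lemma}\label{base}
Under A1), there is exactly one equilibrium in each of the following cases:

a) $\rho$ is sufficiently large;

b) A3) holds, $\rho>\rho_0$, and the noise intensities are $s\sigma_j$ with $s$ sufficiently large;

c) $\rho>\rho_*$, and the state weights are $Q_i+sI$ with $s$ sufficiently large.
\end{lemma}

\emph{Proof of Theorem \ref{stable}.} For i), apply Proposition \ref{cont} with $s=\rho\in(\rho_0,\infty)$ and Lemma \ref{base} a). For ii), note that $\rho_0$ does not depend on the $\sigma_j$, and apply the proposition on $(0,\infty)$ with Lemma \ref{base} b). \hfill$\Box$

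\emph{Proof of Theorem \ref{general}.} Part i) follows from Proposition \ref{cont} and Lemma \ref{base} c).

For ii), consider the set of positive definite tuples $Q$ with a finite even number of equilibria. It is semialgebraic, since the finite fibres of a semialgebraic family have bounded size. A line in the direction $(I,\dots,I)$ meets the positive definite tuples in a half-line whose endpoint is positive semidefinite. By Proposition \ref{cont}, the set meets each such half-line in finitely many points. By Fubini's theorem it has measure zero.

Next, $P$ determines $K$ and $Q$ through (\ref{ARE}). So the set of all equilibrium triples $(Q,K,P)$ has dimension at most $Nn(n+1)/2$, which is the dimension of the space of tuples $Q$. The tuples with infinitely many equilibria therefore form a semialgebraic set of smaller dimension. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial, which proves ii).

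For iii), choose $\epsilon>0$ as in i) with $\epsilon I\le\varepsilon Q_i$ for all $i$. The perturbed costs lie between $J_i$ and $(1+\varepsilon)J_i$, so an equilibrium for them has the required property. \hfill$\Box$

\section{Integrator networks with multiplicative noise}

Let $N\ge2$, and let $(w_{ij})$ be a stochastic matrix with all $w_{ii}<1$. Consider
\begin{equation}\label{net}
dx_i=u_i(dt+\sigma_idW_i),\qquad J_i=\mathbb E\int_0^\infty e^{-\rho t}\Big\{q_i\Big|x_i-\sum_jw_{ij}x_j\Big|^2+r_iu_i^2\Big\}dt,
\end{equation}
where $x_i\in\mathbb R$ and $q_i,r_i,\sigma_i>0$. The choice $w_{ij}=1/N$, $q_i=\sigma_i=1$, $r_i=r$ gives the dynamics and costs of \cite[Problem (P2)]{WNZ19} with $r>0$.

We take as state the disagreement $y=x-x^{(N)}\mathbf 1\in\mathbf 1^\perp$, where $x^{(N)}=N^{-1}\sum_ix_i$. Then $A=0$, $B_j=e_j-\mathbf 1/N$, $\rho_0=0$, and A1) and A3) hold. The resulting strategies use only relative states.

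The number $\beta^*=-\rho_*$ is the supremum of the mean-square consensus rates that a planner can achieve by constant linear feedback of $y$. The choice $u_i=-\lambda_iy_i$ gives $\cL_K(I)\le-(\min_i\lambda_i)I$, so $\beta^*\ge\min_i\lambda_i>0$.

\begin{theorem}\label{network}
For the game (\ref{net}) on any network, the following statements hold.

i) An equilibrium exists for all but finitely many $\rho>0$. For each fixed $\rho>0$, one exists for all but finitely many common rescalings of the $\sigma_i$.

ii) Let $\rho=-\beta$, where $0<\beta<\beta^*$ and $-\beta\notin\mathcal Z$, and add $\epsilon\|y\|^2$ to every running cost. For all but finitely many $\epsilon>0$ an equilibrium exists. Under it the agents reach mean-square consensus: there is a random variable $x^*$ with $\mathbb E|x_i(t)-x^*|^2\le ce^{-\beta t}$ for all $i$.
\end{theorem}

\emph{Proof.} Existence follows from Theorems \ref{stable} and \ref{general}. In case ii), $\mu(K)<-\beta$ gives $\mathbb E(\|y(t)\|^2+\|u(t)\|^2)\le ce^{-\beta t}$. Since $dx^{(N)}=N^{-1}\sum_ju_j(dt+\sigma_jdW_j)$, Minkowski's inequality and the It\^o isometry show that $x^{(N)}(t)$ converges in mean square at the same rate. \hfill$\Box$

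\begin{remark}
For $N\ge3$ and $\rho>0$, the feedback $u_1=k(x_2-x_3)$, $u_j=0$ for $j\ne1$, is stabilizing for every real $k$. So the set of stabilizing gains is unbounded already in this basic model.
\end{remark}

\section{An example}

This section compares a game with and without noise. There are two agents, the state is $(y,z)\in\mathbb R^2$, and
\[
dy=\sum_{l=1}^2u_l(dt+\sigma dW_l),\qquad dz=z\,dt,
\]
\[
J_i=\mathbb E\int_0^\infty e^{-\rho t}\big\{(y-z)^2+z^2+u_i^2+13u_j^2\big\}dt,\qquad\{i,j\}=\{1,2\}.
\]
Here $\rho_0=2$ and $Q_i>0$. Write the value of agent $i$ as $p_iy^2+2g_iyz+f_iz^2$, with $p_i\ge0$. The $y^2$ terms of (\ref{ARE}) give
\begin{equation}\label{ex}
\Big[\rho+\sum_{l=1}^2(2k_l-\sigma^2k_l^2)\Big]p_i=1+k_i^2+13k_j^2,\qquad k_i=\frac{p_i}{1+\sigma^2p_i}.
\end{equation}

First, let $\sigma=0$. The characterization (\ref{ARE}) remains valid, with the same proof. Adding the two equations and putting $p=p_1+p_2$, we obtain
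\[
\rho p=2+14(p_1^2+p_2^2)-2p^2\ge2+5p^2 .
\]
So there is no equilibrium for any $\rho\in(2,\sqrt{40})$. By Theorem \ref{stable} ii), each of these games acquires an equilibrium under every sufficiently small positive noise.

Next, let $\sigma=1$ and $\rho=3$. Since $0\le k_l<1$, the bracket $D$ in (\ref{ex}) is positive. Subtracting the two equations gives $D(p_1-p_2)=-12(k_1^2-k_2^2)$. As $k_i$ increases with $p_i$, it follows that $k_1=k_2=k$. Then (\ref{ex}) becomes
\[
(2k-1)(6k^2-2k+1)=0 .
\]
Hence $k=1/2$, $p_i=1$ and $u_i=-(y+g_iz)/2$. The $yz$ terms of (\ref{ARE}) now read
\[
3g_1=3g_2-1,\qquad3g_2=3g_1-1,
\]
which is impossible. This game satisfies A1)--A3) and has no equilibrium. The exceptional sets in Theorem \ref{stable} and Theorem \ref{general} i), ii) therefore cannot be removed.

\section{Concluding remarks}

Multiplicative input noise bounds the closed-loop spectrum, and under A2) the Nash conditions keep that spectrum away from the stability boundary. These two facts give exact feedback equilibria for all but exceptional parameter values, without symmetry, weak coupling or a large population. The equilibria use the full state, or all relative states, and they need not be unique. The proofs do not cover indefinite weights or a general diffusion term $(Cx+Du_j)dW_j$, both of which appear in \cite{WNZ19}. They also exclude discount rates $\rho\le\rho_0$ in $\mathcal Z$, including the undiscounted integrator network. These cases remain open here.

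\appendix

\section{Proofs of Lemma \ref{ric} and Lemma \ref{tuple}}

\emph{Proof of Lemma \ref{ric}.} For stabilizing $K$, the first equation of (\ref{ARE}) has a unique solution $P_i$, and $P_i\ge0$ by (S2). Put $\Upsilon_i=R_{ii}+\sigma_i^2B_i^TP_iB_i>0$. For $u_i=-K_ix+v\in\mathcal U_i$, apply It\^o's formula to $e^{-\rho t}\|x\|_{P_i}^2$. The expected boundary term tends to zero along some sequence of times, so
\[
J_i=\|x_0\|^2_{P_i}+\mathbb E\int_0^\infty e^{-\rho t}\big\{\|v\|^2_{\Upsilon_i}+2v^T(B_i^TP_i-\Upsilon_iK_i)x\big\}dt .
\]
This proves sufficiency. For necessity, take $v=v_0$ on $[0,h]$ and $v=0$ afterwards. Dividing the integral by $h$ and letting $h\to0$ gives
\[
\|v_0\|^2_{\Upsilon_i}+2v_0^T(B_i^TP_i-\Upsilon_iK_i)x_0\ge0\qquad\text{for all }v_0,x_0 .
\]
Hence $\Upsilon_iK_i=B_i^TP_i$.

Multiplying this equation for agent $j$ by $K_j^T$, we obtain
\[
K_j^TR_{jj}K_j+\lambda_jE_j^TP_jE_j=\lambda_jE_j^TP_j .
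\]
The left side is symmetric, which gives (\ref{sym}). Evaluating at $x$ and applying the Cauchy--Schwarz inequality for $P_j$ gives (\ref{contr}). \hfill$\Box$

\emph{Proof of Lemma \ref{tuple}.} i) Put $Z=\rho Y-\cL(Y)\ge0$. If $Yx=0$, then $x^TZx=-\sum_k\|F_kx\|_Y^2$. Hence $YF_kx=0$ for all $k$, and $Zx=0$. It follows that $YAx=-Zx=0$.

ii) Restriction of forms to $U$ is surjective, pullback of forms from the quotient is injective, and both commute with $\cL$. This gives ``$\ge$''. For the converse, take $H$ from (S1). If $H|_U\ne0$, it is an eigenvector for $\cT|_U$. Otherwise $U\subset\ker H$, because $H\ge0$, and $H$ descends to an eigenvector for $\cT/U$.

iii) Taking traces gives $\sum_k\tr(F_k^TF_k)\le nb-2\tr A$, which bounds the $F_k$. The matrix $A+A^T$ is at most $bI$ and has trace $2\tr A$, so it is bounded. In a complex orthonormal basis in which $A$ is upper triangular, its diagonal entries are its eigenvalues, and its entries above the diagonal are those of $A+A^*$. Thus $A$ is bounded. \hfill$\Box$

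\section{Proof of Lemma \ref{base}}

In each case we show that all equilibria approach one limit, and then apply the implicit function theorem there. For stabilizing $K$, write $\cG=(\rho-\cL_K)^{-1}$ and $X=X_K=\cG I$. For $Z\ge0$ we have
\begin{equation}\label{low}
\cG Z\ge\int_0^1e^{-(\rho+\Lambda)t}e^{tA^T}Ze^{tA}dt .
\end{equation}
Indeed, by (\ref{L}), $Y=\cG Z\ge0$ satisfies $(\rho+\Lambda)Y-A^TY-YA\ge Z$. Integrating the derivative of $e^{-(\rho+\Lambda)t}e^{tA^T}Ye^{tA}$ gives (\ref{low}).

Cases a) and b) use the following bound.

\begin{lemma}\label{bound}
Consider equilibria of a sequence of games satisfying A1), with fixed weights and fixed $\rho$. Suppose that $\Lambda\to0$, that $(A,C_k)$ converges to a limit with $\rho_0<\rho$, and that $\|E_jx\|\le c\|x\|_{P_j}$ uniformly along the sequence. Then the $P_i$ are bounded.
\end{lemma}

\emph{Proof.} We may discard finitely many terms. In an $X$-orthonormal basis, $\cL_K$ is bounded by Lemma \ref{tuple} iii). Its eigenvalues stay away from $\rho$ by Theorem \ref{margin}. By Cramer's rule, $\cG$ is bounded in this basis, so $\cG X\le cX$.

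Let $\kappa$ be the least number such that $P_i\le\kappa X$ for all $i$. By (\ref{contr}), $K_j^TR_{ij}K_j\le c\Lambda\kappa X$. Then (\ref{ARE}) gives $\kappa\le c+c\Lambda\kappa$, so $\kappa$ is bounded. Consequently,
\[
\sum_{j\le N}F_j^TF_j\le c\Lambda(I+X).
\]
The matrix $Y=(\rho-\cL_0)^{-1}I$ is bounded, and
\[
(\rho-\cL_K)Y=I+\Lambda Y-\sum_{j\le N}F_j^TYF_j\ge I-c\Lambda(I+X).
\]
Applying $\cG$ gives $Y\ge(1-c\Lambda)X$. So $X$ is bounded, and so are the $P_i$. \hfill$\Box$

\emph{Proof of Lemma \ref{base} a).} Put $h=1/\rho$ and $\hat P_i=\rho P_i$. Then (\ref{ARE}) becomes
\begin{equation}\label{scaled}
\hat P_i=h\cL_K(\hat P_i)+Q_i+\sum_jK_j^TR_{ij}K_j,\qquad K_j=h(R_{jj}+h\sigma_j^2B_j^T\hat P_jB_j)^{-1}B_j^T\hat P_j .
\end{equation}
This is the Riccati system of the game with discount rate $1$, the same weights, and coefficients $hA$, $hB_j$, $\sqrt h\,C_k$, $\sigma_j/\sqrt h$. That game has the same equilibrium gains and the same matrices $E_j$, and its $\lambda_j$ are multiplied by $h$. Its limit as $h\to0$ has $\rho_0=0$.

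By (\ref{contr}), $\|E_jx\|\le c\|K_jx\|\le c\|x\|_{\hat P_j}$. Lemma \ref{bound} shows that $\hat P$ is bounded along every sequence of equilibria with $h\to0$. By (\ref{scaled}), $K\to0$ and $\hat P_i\to Q_i$.

After $K$ is eliminated, (\ref{scaled}) is smooth in $(h,\hat P)$ and reduces to $\hat P_i=Q_i$ at $h=0$. For small $h$ it therefore has exactly one solution near $Q$. This solution has $K=O(h)$, so it is stabilizing for large $\rho$.

\emph{Proof of b).} Put $h=s^{-2}$, so that each $\lambda_j$ is a fixed multiple of $h$. Since $P_j\ge\cG Q_j$, (\ref{low}) and A3) give $B_j^TP_jB_j\ge c^{-1}I$ for every equilibrium with $h\le1$. As $E_jx$ lies in the range of $B_j$, (\ref{contr}) gives
\[
\|E_jx\|\le c\|E_jx\|_{P_j}\le c\|x\|_{P_j}.
\]
By Lemma \ref{bound}, $P$ is bounded as $h\to0$.

Substituting $K_j=\lambda_j(\lambda_jR_{jj}+B_j^TP_jB_j)^{-1}B_j^TP_j$ turns (\ref{ARE}) into
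\[
(\rho-\cL_0)P_i=Q_i+h\Psi_i(h,P),
\]
where $\Psi_i$ is smooth near every point $(0,P)$ with all $B_j^TP_jB_j>0$. Hence $P_i\to P_i^0=(\rho-\cL_0)^{-1}Q_i$ along every sequence of equilibria. We have $B_j^TP_j^0B_j>0$ by (\ref{low}) and A3). The implicit function theorem gives exactly one solution near $P^0$ for small $h$. For this solution $\cL_K=\cL_0+O(h)$, so it is stabilizing.

\emph{Proof of c).} Put $h=1/s$ and divide the costs by $s$. The weights become $I+hQ_i$ and $hR_{ij}$.

We first solve the common-interest problem at $h=0$. For $Y>0$, put $\hat K_j(Y)=\lambda_j(B_j^TYB_j)^{-1}B_j^TY$. The corresponding $E_j$ is the $Y$-orthogonal projection onto the range of $B_j$. By (\ref{L}),
\begin{equation}\label{greedy}
\cL_{\hat K(Y)}(Y)\le\cL_K(Y)\qquad\text{for all }K .
\end{equation}
By (\ref{low}), $X_K\ge c^{-1}I$ for all stabilizing $K$. Take a sequence of stabilizing gains that minimizes $\tr X_K$. Along it, $X_K$ and $X_K^{-1}$ are bounded, so $K$ is bounded by Lemma \ref{tuple} iii). A limit point is stabilizing by (S2), and its matrix $X^*$ has the least trace.

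Put $K^*=\hat K(X^*)$. By (\ref{greedy}), $(\rho-\cL_{K^*})X^*\ge I$. So $K^*$ is stabilizing and $X_{K^*}\le X^*$, and minimality gives $X_{K^*}=X^*$. Using (\ref{greedy}) again, $(\rho-\cL_K)X^*\le I$ for all $K$. Thus $X^*\le X_K$ whenever $K$ is stabilizing.

Now let $K$ be any equilibrium for small $h>0$. By (\ref{L}) and the rank condition on $B_j$,
\[
\sum_jK_j^TK_j\le c\Big(I+\sum_{j\le N}F_j^TF_j\Big),\qquad\sum_{j\le N}F_j^TF_j\le cI-(\rho-\cL_K)I .
\]
Applying $\cG$ gives $\cG(\sum_jK_j^TK_j)\le cX$. This is a matrix version of the coercivity used in \cite[Section 4]{WNZ19}. It implies
\[
X\le P_i\le(1+ch)X .
\]

By (\ref{ARE}), the vector $v=-\sigma_j^2K_jx$ minimizes $\|x+B_jv\|^2_{P_j}+h\lambda_j\|v\|^2_{R_{jj}}$. Compare it with $v'=-\sigma_j^2\hat K_j(X)x$. Both $\|x+B_jv'\|_X$ and $\|B_jv'\|_X$ are at most $\|x\|_X$, so $\|v'\|\le c\|x\|_X$ and
\[
\|x+B_jv\|_X^2\le\|x+B_jv'\|_X^2+ch\|x\|_X^2 .
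\]
By (\ref{L}) and (\ref{greedy}),
\[
\cL_K(X)\le\cL_{\hat K(X)}(X)+chX\le\cL_{K^*}(X)+chX .
\]
For small $h$ we conclude that
\[
X^*\le X\le(\rho-ch-\cL_{K^*})^{-1}I .
\]
Hence $P_i\to X^*$ as $h\to0$, uniformly over all equilibria.

Finally, substitute $K_j=(hR_{jj}+\sigma_j^2B_j^TP_jB_j)^{-1}B_j^TP_j$ in (\ref{ARE}). The resulting system is smooth near $h=0$, $P_i=X^*$, and this point solves it. By (\ref{greedy}), the derivative of $K\mapsto\cL_K(X^*)$ vanishes at $K^*$. The Jacobian with respect to $P$ is therefore block diagonal, with invertible blocks $\rho-\cL_{K^*}$. So there is exactly one nearby solution for small $h$. Its gain is close to $K^*$ and hence stabilizing. \hfill$\Box$

\end{document}
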